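\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Compressive SAR with Off-Grid Targets: Optimal Angular and Frequency Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The numbers of look directions and of transmitted frequencies (tones) needed for stable Spotlight SAR imaging of $s$ off-grid point targets are determined up to logarithmic factors. The targets are arbitrary apart from a separation by a constant number of range cells. A greedy algorithm, Median of Sub-Apertures Pursuit (MSAP), is proved to recover such a scene in dimension $d$ from about $s^{1-1/d}$ random looks and $s^{1/d}$ random tones shared among the looks. In the plane both numbers are $\sqrt s$. For a fixed band, no sampling scheme and no algorithm can lower either exponent. Basis Pursuit is proved not to reach this limit: in the plane it can fail with $s^{2/3-\eta}$ random tones, for every small $\eta>0$. The analysis rests on multilinear restriction estimates, which prevent the sidelobes of transversal sub-apertures from being large at many common places.
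\end{abstract}
\maketitle

\section{Introduction}

Compressed sensing (CS) usually measures the cost of an experiment by the number of samples. Spotlight Synthetic Aperture Radar (SAR) has two further costs. Each look direction requires a position of the platform and, with ultra-narrowband waveforms, each tone requires a slot in the spectrum. A look supplies Fourier data on a ray, and a tone supplies Fourier data on a sphere.

Fannjiang and Tseng \cite{FT} proposed multi-frequency SAR of this kind for off-grid targets, with a first-order correction of the gridding error and a greedy algorithm. They observed numerically that performance depends on how a fixed number of samples is divided between looks and tones, that greedy pursuit often outperforms Basis Pursuit (BP), and that their methods break down for a narrow band. They also singled out the extreme scheme in which all looks share the same tones. Their guarantee, based on mutual coherence, does not determine how much diversity of either kind is needed.

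Off-grid recovery has since been studied extensively. BP over measures recovers separated targets from a full band \cite{CF} and from nearly $s$ independent samples \cite{TBSR,PKP}. In SAR, however, every independent sample has its own look and its own tone. Dossal, Duval and Poon \cite{DDP} need only $d+1$ looks, but the projections of the targets must be resolved, and each look carries at least $s$ tones. Alberti, Felisi, Santacesaria and Trapasso \cite{AFST} recover wavelet-sparse images from about $s$ complete projections. H\"ugel, Rauhut and Strohmer \cite{HRS} need about $\sqrt s$ antennas for on-grid targets in a paraxial array model, where the samples form a sumset. For other structured sampling patterns and recent off-grid methods see \cite{BBW,FLi,LLY}. We know of no earlier stable recovery guarantee at constant separation that is sublinear in $s$ in both the looks and the tones.

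How many looks and how many tones do $s$ targets require? We show that the answers are $s^{1-1/d}$ and $s^{1/d}$, up to logarithms, and that both are attained at once by the shared-tone scheme (Section \ref{sec:model}) and a greedy algorithm (Section \ref{sec:alg}, Theorem \ref{thm1}). The total number of samples is then nearly $s$. The guarantee holds for any fixed aperture, with constants independent of the fractional bandwidth. In Section \ref{sec:lower} we prove the matching lower bounds (Theorem \ref{thm2}) and show that BP needs polynomially more random tones (Theorem \ref{thm3}). We conclude in Section \ref{sec:end}. The proofs are in the appendices.

The ingredients of the algorithm have precedents. Pixelwise minima of several images are used for sidelobe control in radar \cite{SDF,Ng}. Iterated medians of back-projections appear in sparse Fourier algorithms \cite{NSW}. Band exclusion comes from \cite{FL}, and the off-grid step is a form of the perturbation method of \cite{FT}, iterated as in \cite{MRM}. The new point is that a median over \emph{transversal} sub-apertures changes the sampling exponents (Lemma \ref{lem2}). Discarding a few dominant directions in order to apply a multilinear estimate is an idea from restriction theory \cite{BG}.

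\section{Spotlight SAR signal model}\label{sec:model}

We work in $\R^d$, $d\ge2$, and write $e(t)=\exp(2\pi i t)$. The unit of length is chosen so that the spatial frequencies fill the band $[1-\beta,1]$, where $0<\beta\le1$. The wavelength is then of order $1$ and the range cell is of order $1/\beta$. The aperture is a spherical cap $\Omega\subseteq S^{d-1}$ of positive measure. Unless stated otherwise, the constants $C,c>0$ depend only on $d$ and $\Omega$.

A scene is a measure
\[
\mu=\sum_j\rho_j\delta_{x_j},\qquad \hat\mu(\xi)=\sum_j\rho_j\,e(-\xi\cdot x_j),
\]
with at most $s$ targets, $\rho_j\in\mathbb C$ and $|x_j|\le R$, where $R\ge3$. It is $\Delta$-separated if $|x_j-x_k|\ge\Delta$ for $j\ne k$.

\subsection{Shared-tone sampling}
Throughout, $\omega$ is uniform on $\Omega$, $\nu$ is uniform on $[1-\beta,1]$ and independent of $\omega$, and $\xi=\nu\omega$.

\medskip
{\bf Sampling scheme:} A \emph{batch} consists of $m_1$ looks $\omega_k$ and $m_2$ tones $\nu_l$, drawn independently with these laws. Its data are
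\begin{equation}\label{data}
y_{kl}=\hat\mu(\xi_{kl})+w(\xi_{kl})+n_{kl},\qquad \xi_{kl}=\nu_l\omega_k .
\end{equation}

The clutter $w$ is any function with $\E|w(\xi)|^2<\infty$, fixed before the samples are drawn. The receiver noise $n_{kl}$ is independent centered complex Gaussian noise of variance $\sigma^2$. Put
\[
\cN^2=\E|w(\xi)|^2+\frac{\sigma^2 s\log R}{m_1m_2}.
\]

Let $\mu'=\sum_k\rho'_k\delta_{x'_k}$ be an estimate of $\mu$, both being $3$-separated. Pair $x_j$ with $x'_k$ whenever $|x_j-x'_k|\le1$, and define
\begin{equation}\label{dist}
\dist(\mu,\mu')^2=\sum_{\text{pairs}}\Big(|\rho_j-\rho_k'|^2+|\rho_j|^2|x_j-x_k'|^2\Big)
+\sum_{j\ \text{unpaired}}|\rho_j|^2+\sum_{k\ \text{unpaired}}|\rho'_k|^2 .
\end{equation}
This accounts for amplitude errors, position errors in wavelengths, missed targets and false alarms.

\subsection{Sub-apertures}
Let $J=4d-3$. Choose $J$ interior points of $\Omega$, any $d$ of them linearly independent, and small caps $\Omega_1,\dots,\Omega_J\subset\Omega$ about them, so that
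\begin{equation}\label{trans}
|\det(\omega_1,\dots,\omega_d)|\ge c\quad\text{whenever the $\omega_i$ lie in $d$ different caps.}
\end{equation}
Fix smooth windows $\psi_a\ge0$ supported in $\Omega_a$ with $\E\psi_a(\omega)=1$, and $\chi\ge0$ supported in $(0,1/2)$ with $\int\chi=1$. The weight and the point spread function of the $a$-th sub-aperture are
\[
W_a(\xi)=\psi_a(\omega)\,\chi\big((1-\nu)/\beta\big),\qquad K_a(x)=\E\big[W_a(\xi)e(\xi\cdot x)\big].
\]
Thus $0\le W_a\le C$, $K_a(0)=1$, and $W_a=0$ for $\nu<1/2$. Let $\Sigma_a=-\nabla^2\log|K_a|(0)$.

\begin{lemma}\label{lem1}
Uniformly in $\beta$ we have $\|\Sigma_a^{-1}\|\le C$ and
\begin{gather}
|\nabla^jK_a(x)|\le C(1+\beta|x|)^{-d-2},\qquad 0\le j\le3,\label{K1}\\
1-C|x|^2\le|K_a(x)|\le1-c\min(1,|x|^2),\label{K2}\\
\Big|\Sigma_a^{-1}\,{\rm Re}\frac{\nabla K_a(x)}{K_a(x)}+x\Big|\le C|x|^2,\qquad |x|\le c.\label{K3}
\end{gather}
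\end{lemma}
See Appendix \ref{appA} for the proof.

\section{Median of Sub-Apertures Pursuit}\label{sec:alg}

The algorithm has a grid spacing $\ell$ and a radius $r=\Lambda/\beta$, where $\Lambda\ge10$. Fix a smooth $0\le\zeta\le1$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$, and let $K_a^0(x)=\zeta(x/r)K_a(x)$. Medians are taken over $a=1,\dots,J$, separately in each real coordinate. A quotient with zero denominator is set to zero.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\centerline{{\bf Algorithm 1.} Median of Sub-Apertures Pursuit (MSAP)}
\smallskip
Input: $s$, $R$ and $T$ independent batches.\\
Initialization: $\mu_0=0$.\\
Iteration: For $t=1,\dots,T$, using the $t$-th batch,

1) Form the sub-aperture images
\[
I_a(x)=K_a^0*\mu_{t-1}(x)+\frac1{m_1m_2}\sum_{k,l}W_a(\xi_{kl})\big(y_{kl}-\hat\mu_{t-1}(\xi_{kl})\big)e(\xi_{kl}\cdot x).
\]

2) Pick a maximizer $p$ of $D=\med_a|I_a|$ among the points of $\ell\Z^d\cap B(0,R+1)$ farther than $3r$ from all earlier picks of this round. Repeat until $s$ points are picked or none is available.

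3) For each pick $p$, start at $x=p$ and repeat $T$ times: replace $x$ by the point of $B(p,1)$ nearest to
\[
x+\med_a\ \Sigma_a^{-1}\,{\rm Re}\big(\nabla I_a(x)/I_a(x)\big).
\]
Call the result $x_p$.

4) Set $\mu_t=\sum_p\big(\med_aI_a(x_p)\big)\delta_{x_p}$.

Output: $\mu_T$.
\end{minipage}}
\end{center}
\medskip

A round costs $O(m_1m_2(R^d+sT))$ arithmetic operations and function evaluations. Our main result is the following.

\begin{theorem}\label{thm1}
There are constants $\ell,\Lambda,C_0,C$ and $\kappa\ge1$, depending only on $d$ and $\Omega$, with $\kappa=1$ for $d=2$, such that the following holds. Suppose
\begin{equation}\label{count}
m_1\ge C_0\,s^{1-1/d}\log R,\qquad m_2\ge C_0\,s^{1/d}(\log R)^{\kappa}.
\end{equation}
Then for every $\beta\in(0,1]$, every $(10\Lambda/\beta)$-separated scene $\mu$ and every $T\ge1$,
\begin{equation}\label{err}
\E\,\dist(\mu,\mu_T)^2\le C\big(4^{-T}\|\rho\|_2^2+\cN^2\big).
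\end{equation}
\end{theorem}

\begin{remark}
Relative accuracy $\delta$, down to the noise level, takes $T=O(\log(1/\delta))$ batches. In the plane this means $O(\sqrt s\,\log R\,\log(1/\delta))$ looks and as many tones in all. In three dimensions the powers are $s^{2/3}$ for the looks and $s^{1/3}$ for the tones.
\end{remark}

\begin{remark}
By \eqref{dist}, every target with $|\rho_j|>\dist(\mu,\mu_T)$ is found and located to within $\dist(\mu,\mu_T)/|\rho_j|$ wavelengths. Although the grid is fixed, \eqref{err} has no gridding error floor, however narrow the band is.
\end{remark}

The main step is a bound on the sidelobes caused by sampling. Let $\cB=B(0,R+2)$. For a function $F$ on $\cB$ define the norm
\[
\|F\|_{(s)}=\sup_Y\Big(\sum_{y\in Y}|F(y)|^2\Big)^{1/2},
\]
where $Y$ ranges over the $\beta^{-1}$-separated subsets of $\cB$ with at most $s$ points.

\begin{lemma}\label{lem2}
For $a=1,\dots,J$ let $F_a(\xi)$ be a square-integrable function with values in $\mathbb C^{d+1}$ that vanishes unless $\omega\in\Omega_a$ and $\nu\ge1/2$. For one batch put
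\[
Z_a(x)=\frac1{m_1m_2}\sum_{k,l}F_a(\xi_{kl})e(\xi_{kl}\cdot x)-\E\big[F_a(\xi)e(\xi\cdot x)\big].
\]
Then, for some $\kappa=\kappa(d,\Omega)\ge1$, equal to $1$ when $d=2$,
\[
\E\big\|\med_a|Z_a|\big\|_{(s)}^2\le
C\Big(\frac{s^{1-1/d}\log R}{m_1}+\frac{s^{1/d}(\log R)^\kappa}{m_2}+\frac{s\log^2R}{m_1m_2}\Big)\sum_a\E|F_a(\xi)|^2 .
\]
\end{lemma}

Lemma \ref{lem2} is proved in Appendix \ref{appB} and Theorem \ref{thm1} in Appendix \ref{appC}.

The role of the median can be seen in the plane. The back-projection of one look of unit energy is a streak, whose squared $(s)$-norm can be of order $s$. The back-projection of one tone can be a focused beam, whose squared $(s)$-norm can be of order $s^{2/3}$. For the geometric mean of two transversal streaks, or of two transversal beams, the bound drops to $\sqrt s$. The median of five images can ignore, at each point, the image with the worst streak and the image with the worst beam.

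\section{Lower bounds}\label{sec:lower}

\subsection{Arbitrary schemes and algorithms}
A count of degrees of freedom shows that neither kind of diversity can replace the other. This is so even if the positions are known and the noise is exponentially small.

\begin{theorem}\label{thm2}
Let $s=n^d$ and $\Delta\ge1/\beta$. Place targets at $\Delta\{0,\dots,n-1\}^d$, with independent standard complex Gaussian amplitudes. Observe $\hat\mu$ at any $m$ points of the band, chosen independently of the amplitudes and the noise, in white complex Gaussian noise of variance $\sigma^2\ge ms\,4^{-n}$. Suppose that these points lie
\begin{itemize}
\item[(i)] on at most $c\,s^{1-1/d}/(\beta\Delta)$ rays from the origin, or
\item[(ii)] on at most $c\,s^{1/d}/\Delta^{d-1}$ spheres about the origin,
\end{itemize}
where $c=c(d)$ is small. Then every estimator $\rho'$ satisfies $\E\|\rho'-\rho\|_2^2\ge\frac14\E\|\rho\|_2^2$.
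\end{theorem}

The proof is in Appendix \ref{appD}. With $\Delta=10\Lambda/\beta$ it shows that, up to logarithms, the number of looks in Theorem \ref{thm1} is optimal uniformly in $\beta$, and the number of tones is optimal for each fixed $\beta$.

\subsection{Basis Pursuit}
Off the grid, BP minimizes the total variation norm $\|\cdot\|_{\rm TV}$ among the measures on $B(0,R)$ that fit the data.

\begin{theorem}\label{thm3}
Let $d=2$ and fix $\beta$, $\Omega$, $\Delta\ge1$ and $0<\eta<1/6$. For every large $s$ there is a nonzero $\Delta$-separated scene $\mu$, with at most $s$ targets and $R=s^{10}$, that has the following property. Draw a batch with
\[
m_1\le s,\qquad m_2\le s^{2/3-\eta}.
\]
With probability tending to $1$ as $s\to\infty$, there is a measure $\mu'$ on $B(0,R)$ such that
\[
\hat\mu'(\xi_{kl})=\hat\mu(\xi_{kl})\ \ \text{for all }k,l,\qquad \|\mu'\|_{\rm TV}\le s^{-\eta/2}\|\mu\|_{\rm TV}.
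\]
\end{theorem}

The proof is in Appendix \ref{appE}. The scene is a lattice with a quadratic phase, which acts as a lens on each of its diffraction orders. At a small set of tones it can be imitated by much weaker sources at the foci.

\begin{remark}
Take $\Delta=10\Lambda/\beta$ and noiseless data from $C\sqrt s\log^2s$ looks and as many tones, with $C$ large. The diagonal blocks of this array provide a large multiple of $\log s$ independent batches. From them MSAP recovers the scene of Theorem \ref{thm3} to relative accuracy $s^{-100}$ with high probability. BP, given the whole array, returns a measure with a vanishing fraction of the true mass.
\end{remark}

\section{Conclusion}\label{sec:end}

For separated off-grid targets and a fixed band, the best division of about $s$ samples is into $s^{1-1/d}$ looks and $s^{1/d}$ tones. Sharing the tones among the looks costs only logarithmic factors. A greedy algorithm reaches this limit, while in the plane BP with the same sampling misses it by a power of $s$.

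The guarantee holds for each fixed scene and clutter, and is not uniform over scenes. The constants have not been optimized, and we have not tested MSAP numerically. The dependence of the number of tones on the bandwidth remains open, since Theorems \ref{thm1} and \ref{thm2} differ by the factor $\beta^{d-1}$ as $\beta\to0$.

\appendix

\section{Proof of Lemma \ref{lem1}}\label{appA}

The function $K_a$ is the inverse Fourier transform of $f_a(\xi)=W_a(\xi)/(|\Omega|\beta|\xi|^{d-1})$. This density is supported in $1/2\le|\xi|\le1$ and satisfies $\|\nabla^jf_a\|_1\le C_j\beta^{-j}$. Integration by parts gives \eqref{K1}.

Let $k_a(x)=\E[\psi_a(\omega)e(\omega\cdot x)]$. For $x\ne0$ the variable $\omega\cdot x$ has no atoms. Hence $|k_a(x)|<1$, and the covariance of $\omega$ under the weight $\psi_a$ is positive definite. Also $k_a\to0$ at infinity by stationary phase. Therefore $|k_a(x)|\le1-c\min(1,|x|^2)$. Since $K_a(x)$ is an average of $k_a(\nu x)$ over $\nu\in[1/2,1]$, the upper bound in \eqref{K2} follows. The lower bound holds because $|K_a|^2$ is maximal at $0$ and has bounded second derivatives.

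Near $0$ the function $\log|K_a|$ has bounded third derivatives, and its gradient ${\rm Re}(\nabla K_a/K_a)$ vanishes at $0$. By \eqref{K2}, $\Sigma_a\succeq cI$. Taylor's formula now gives \eqref{K3}. \qed

\section{Proof of Lemma \ref{lem2}}\label{appB}

\subsection{Weights}
Let $\varpi_\lambda(x)=\lambda^{-d}(1+|x|/\lambda)^{-d-1}$. This weight changes by a bounded factor under translations of size $O(\lambda)$, and $\varpi_\lambda*\varpi_{\lambda'}\le C\varpi_{\lambda'}$ for $\lambda\le\lambda'$.

A bounded function $f$ with spectrum in a ball of radius $O(1/\lambda)$ is reproduced by convolution with a modulated Schwartz kernel of scale $\lambda$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{loc}
|f|^2\le C\,|f|^2*\varpi_\lambda .
\end{equation}

Let $q=\log R$. Suppose that $Z$ is a random bounded function with spectrum in the unit ball, and that $(\E|Z(x)|^{2q})^{1/q}\le v(x)$ for all $x$, where $v\not\equiv0$ is bounded and continuous. Then
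\begin{equation}\label{max}
\E\sup_{\cB}\frac{|Z|^2}{v*\varpi_1}\le C .
\end{equation}
Indeed, by \eqref{loc} the supremum is at most $C$ times the maximum of $(|Z|^2*\varpi_1)/(v*\varpi_1)$ over $O(R^d)$ integer points. Each of these ratios has $L^q$ norm at most $1$ by Minkowski's inequality. So the maximum has mean at most $(CR^d)^{1/q}\le C$.

\subsection{Transversality}
We consider two types of \emph{waves of class $a$}:
\begin{align*}
\text{type 1:}\quad&X(x)=\E_\nu\big[g(\nu)e(\nu\omega\cdot x)\big],&&\omega\in\Omega_a\text{ fixed};\\
\text{type 2:}\quad&X(x)=\E_\omega\big[g(\omega)e(\nu\omega\cdot x)\big],&&\nu\in[1/2,1]\text{ fixed},\quad g=0\text{ off }\Omega_a .
\end{align*}
The \emph{mass} of $X$ is $M(X)=\E|g|^2$. Translations preserve type, class and mass.

An \emph{intensity} is a finite sum $V=\sum_k|X_k|^2*\varpi_1$ over waves of one type and class. Its mass is $M(V)=\sum_kM(X_k)$. Different terms may have different looks or tones. Vector-valued waves give the same intensities as scalar ones, by splitting into components.

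\begin{proposition}\label{prop1}
Let $V_1,\dots,V_d$ be intensities of the same type $i$ and of different classes, with masses $M_1,\dots,M_d$. Then
\[
\big\|(V_1\cdots V_d)^{1/(2d)}\big\|_{(s)}^2\le C\,\Gamma_i\,(M_1\cdots M_d)^{1/d},
\]
where $\Gamma_1=s^{1-1/d}$ and $\Gamma_2=s^{1/d}(\log R)^{\kappa-1}$.
\end{proposition}

For $d\ge3$ we need Guth's endpoint multilinear Kakeya inequality \cite[Theorem 2]{Guth}. The following form is obtained from it by scaling and by repeating cylinders.

\begin{proposition}[Guth]\label{prop2}
For $a=1,\dots,d$ let $\mathcal U_a$ be a finite family of infinite cylinders of radius $\lambda$, with weights $c_U\ge0$. Suppose that any $d$ unit axis directions, one from each family, have determinant at least $\theta>0$ in modulus. Then
\[
\int\prod_a\Big(\sum_{U\in\mathcal U_a}c_U1_U\Big)^{\frac1{d-1}}\le C(d,\theta)\,\lambda^d\prod_a\Big(\sum_{U\in\mathcal U_a}c_U\Big)^{\frac1{d-1}}.
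\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop1}]
Fix $Y$ as in the definition of $\|\cdot\|_{(s)}$, and number the classes $1,\dots,d$.

\emph{Type 1.} Take one wave $X_a$ of each class. Then $X_a(x)=b_a(\omega_a\cdot x)$ with $\int_\R|b_a|^2=M(X_a)/\beta$. By \eqref{trans} and a linear change of variables, $P=\prod_aX_a$ satisfies $\int|P|^2\le C\beta^{-d}\prod_aM(X_a)$. The spectrum of $P$ lies in a ball of radius $d\beta$. Hence \eqref{loc} and the separation of $Y$ give
\[
\sum_Y|P|^2\le C\beta^d\int|P|^2\le C\prod_aM(X_a).
\]
Integrating over translates of each factor and summing over the waves, we get $\sum_Y\prod_aV_a\le C\prod_aM_a$. H\"older's inequality finishes this case.

\emph{Type 2.} It suffices to prove
\begin{equation}\label{ml}
\int_{B(0,R+3)}\prod_aV_a^{1/(d-1)}\le C(\log R)^{\kappa-1}\prod_aM_a^{1/(d-1)} .
\end{equation}
Indeed, $Y$ is $1$-separated and each $V_a$ varies by a bounded factor on unit balls. So the sum of the integrand over $Y$ obeys the same bound, and H\"older's inequality gives the claim.

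Let $d=2$. For fixed tones, the map $(\omega_1,\omega_2)\mapsto\nu_1\omega_1+\nu_2\omega_2$ on $\Omega_1\times\Omega_2$ is at most two-to-one, with Jacobian at least $c$ by \eqref{trans}. Plancherel's theorem gives the classical bound $\int|X_1X_2|^2\le CM(X_1)M(X_2)$, cf.\ \cite{Fef}. Integrating over translates and summing gives \eqref{ml} with $\kappa=1$.

For $d\ge3$ we follow the induction on scales of Bennett, Carbery and Tao \cite{BCT}; see \cite{Ben} for the logarithmic loss. We give the argument because each $V_a$ involves many spheres.

For $\lambda=2,4,16,256,\dots$, divide $\Omega_a$ into nested cells $\tau$ by projecting it to its central tangent plane and using dyadic cubes of side $1/\lambda$. Let $X_\tau$ be the wave $X$ with $g$ restricted to $\tau$, and put
\[
S_{a,\lambda}=\sum_X\sum_\tau|X_\tau|^2*\varpi_\lambda ,
\]
where $X$ runs over the waves in $V_a$.

If the $1/\lambda$-neighborhoods of the spectra of bounded functions $f_j$ have bounded overlap, then
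\begin{equation}\label{orth}
\Big|\sum_jf_j\Big|^2*\varpi_\lambda\le C\sum_j|f_j|^2*\varpi_\lambda .
\end{equation}
To see this, multiply by $\phi((\cdot-x)/\lambda)$, where $\phi$ is a Schwartz function with spectrum in the unit ball and $|\phi|\ge1$ on the unit ball. Plancherel's theorem gives \eqref{orth} with $\lambda^{-d}1_{B(0,\lambda)}$ in place of $\varpi_\lambda$ on the left. Then convolve both sides with $\varpi_\lambda$.

Fix a cube $Q$ of side $\lambda^2$, any point $x_Q\in Q$, a cell $\tau$ at scale $\lambda$, and $\omega_\tau\in\tau$. Whatever the tone, the spectrum of $X_\tau$ lies in a box of size $C\lambda^{-2}$ along $\omega_\tau$ and $C\lambda^{-1}$ across it. As in \eqref{loc}, $|X_\tau|^2\le C|X_\tau|^2*\varpi^\tau$, where
\[
\varpi^\tau(x)=\lambda^{-d-1}(1+|x^\perp|/\lambda)^{-d}(1+|x|/\lambda^2)^{-d-1}
\]
and $x^\perp$ is the component orthogonal to $\omega_\tau$. Cover $Q$ by boundedly overlapping cylinders $U$ of radius $\lambda$ parallel to $\omega_\tau$, and let $c_U=\sup_{U\cap Q}|X_\tau|^2*\varpi_\lambda$. Summing the factor that contains $x^\perp$, we find
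\[
\sum_U\sup_{x\in U\cap Q}\varpi^\tau(x-y)\le C\lambda^{d-1}\varpi_{\lambda^2}(x_Q-y).
\]
Consequently
\[
\sum_Uc_U\le C\lambda^{d-1}\big(|X_\tau|^2*\varpi_\lambda*\varpi_{\lambda^2}\big)(x_Q)\le C\lambda^{d-1}\big(|X_\tau|^2*\varpi_{\lambda^2}\big)(x_Q).
\]
Apply \eqref{orth} at scale $\lambda^2$ to the subcells of $\tau$, and sum over $\tau$ and $X$. We see that on $Q$ the function $S_{a,\lambda}$ is dominated by a weighted sum of cylinders with directions in $\Omega_a$ and total weight at most $C\lambda^{d-1}S_{a,\lambda^2}(x_Q)$. By \eqref{trans} and Proposition \ref{prop2},
\[
\int_Q\prod_aS_{a,\lambda}^{1/(d-1)}\le C\lambda^{2d}\prod_aS_{a,\lambda^2}(x_Q)^{1/(d-1)}.
\]
Averaging over $x_Q\in Q$ gives
\begin{equation}\label{step}
\int_Q\prod_aS_{a,\lambda}^{1/(d-1)}\le C\int_Q\prod_aS_{a,\lambda^2}^{1/(d-1)} .
\end{equation}

Let $\lambda_*$ be the first scale exceeding $2R+6$, and let $Q_*$ be the cube of side $\lambda_*$ centered at $0$. At the first scale $V_a\le CS_{a,2}$. At the last, the Cauchy--Schwarz inequality on each cell gives $S_{a,\lambda_*}\le C\lambda_*^{1-d}M_a$, so that
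\[
\int_{Q_*}\prod_aS_{a,\lambda_*}^{1/(d-1)}\le C\prod_aM_a^{1/(d-1)}.
\]
Tile $Q_*$ and apply \eqref{step} at each of the at most $\log_2\log R+C$ intermediate scales. This proves \eqref{ml}.
\end{proof}

\subsection{Random sums}
For a continuous $\mathbb C^{d+1}$-valued function $Z$ on $\cB$ define
\[
\Phi_{i,a}(Z)^2=\inf\big\{M(V):\ V\text{ is an intensity of type $i$ and class $a$},\ |Z|^2\le V\text{ on }\cB\big\}.
\]
This is a seminorm, because $|Z+Z'|^2\le|Z|^2/\theta+|Z'|^2/(1-\theta)$ for $0<\theta<1$. It is finite and continuous for the supremum norm, because a nonzero intensity is bounded below on $\cB$.

Let $X_k$ be waves of type $i$ and class $a$, and let $\varepsilon_k$ be independent random signs. By Khintchine's inequality, \eqref{max} applies to $\sum_k\varepsilon_kX_k$ with $v=Cq\sum_k|X_k|^2$. Hence
\begin{equation}\label{type}
\E\,\Phi_{i,a}\Big(\sum_k\varepsilon_kX_k\Big)^2\le C\log R\sum_kM(X_k).
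\end{equation}
We also use the symmetrization inequality \cite[Lemma 6.3]{LT}: for independent $X_k$ and a continuous seminorm $\Phi$,
\[
\E\,\Phi\Big(\sum_k(X_k-\E X_k)\Big)^2\le4\,\E\,\Phi\Big(\sum_k\varepsilon_kX_k\Big)^2.
\]

Let $A_1$ be the average over the sampled looks minus $\E_\omega$, and $A_2$ the average over the sampled tones minus $\E_\nu$. With $G_a=F_a(\nu\omega)e(\nu\omega\cdot x)$ we have the Hoeffding decomposition
\[
Z_a=Z_a^1+Z_a^2+Z_a^3,\qquad Z_a^1=A_1\E_\nu G_a,\quad Z_a^2=A_2\E_\omega G_a,\quad Z_a^3=A_1A_2G_a .
\]
For $i=1,2$, the term $Z_a^i$ is a centered average of $m_i$ independent waves of type $i$ and class $a$, each of mean mass $\E|F_a|^2$. By symmetrization and \eqref{type},
\[
\E\,\Phi_{i,a}(Z_a^i)^2\le C\,\frac{\log R}{m_i}\,\E|F_a|^2 .
\]
Let $Z_*^i(x)$ be the $d$-th largest of the numbers $|Z_a^i(x)|$. Its square is at most the sum of $\prod_{a\in A}|Z_a^i(x)|^{2/d}$ over all sets $A$ of $d$ classes. Proposition \ref{prop1} and the inequality of arithmetic and geometric means give
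\begin{equation}\label{z12}
\E\|Z_*^i\|_{(s)}^2\le C\,\Gamma_i\sum_a\E\,\Phi_{i,a}(Z_a^i)^2\le C\,\frac{\Gamma_i\log R}{m_i}\sum_a\E|F_a|^2 .
\end{equation}

For $Z_a^3$ use the supremum norm on $\cB$, and symmetrize first in the looks and then in the tones. This replaces $Z_a^3$ by
\[
\frac1{m_1m_2}\sum_{k,l}\varepsilon_k\varepsilon'_lF_a(\xi_{kl})e(\xi_{kl}\cdot x).
\]
Condition on the samples. Two uses of Khintchine's inequality, with Minkowski's inequality between them, show that \eqref{max} applies with the constant $v=Cq^2(m_1m_2)^{-2}\sum_{k,l}|F_a(\xi_{kl})|^2$. Thus
\begin{equation}\label{z3}
\E\|Z_a^3\|_{(s)}^2\le s\,\E\sup_\cB|Z_a^3|^2\le C\,\frac{s\log^2R}{m_1m_2}\,\E|F_a|^2 .
\end{equation}

At each point, at most $2d-2$ classes have $|Z_a^1|>Z_*^1$ or $|Z_a^2|>Z_*^2$. The others, at least $2d-1$ in number, are a majority of the $J=4d-3$ classes. Therefore
\[
\med_a|Z_a|\le Z_*^1+Z_*^2+\sum_a|Z_a^3| ,
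\]
and the lemma follows from \eqref{z12} and \eqref{z3}. \qed

\section{Proof of Theorem \ref{thm1}}\label{appC}

Write $f^\sharp=(f,\nabla f)$. In a given round let
\[
E_a=I_a-K_a^0*\mu,\qquad \cE(x)=\med_a|E_a^\sharp(x)| .
\]
We first show that only this median error matters.

\begin{proposition}\label{prop3}
If $\ell$ is a sufficiently small constant, then, with $C$ independent of $\Lambda$,
\[
\dist(\mu,\mu_t)^2\le C\|\cE\|_{(s)}^2+C\,16^{-T}\|\rho\|_2^2 .
\]
\end{proposition}

\begin{proof}
At each $x$ a majority of the classes have $|E_a^\sharp(x)|\le\cE(x)$, and a median lies in every interval that contains a majority of the values. We use this repeatedly.

Let $\cE_j$ be the maximum of $\cE$ on $\cB\cap B(x_j,4r)$. For a pick $p$, let $\cE_p$ be its maximum on $B(p,1)$. In each of these two families the balls are at least $r$ apart, so
\begin{equation}\label{sums}
\sum_j\cE_j^2\le\|\cE\|_{(s)}^2,\qquad \sum_p\cE_p^2\le\|\cE\|_{(s)}^2 .
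\end{equation}
Call the target $j$ \emph{strong} if $\cE_j<\ell^2|\rho_j|$, and \emph{weak} otherwise. The weak targets satisfy $\sum|\rho_j|^2\le\ell^{-4}\|\cE\|_{(s)}^2$.

\emph{Detection.} Let $j$ be strong and let $z_j$ be a grid point nearest to $x_j$. On $B(x_j,4r)$ we have $K_a^0*\mu=\rho_jK_a^0(\cdot-x_j)$. By \eqref{K2}, for grid points $p$ in this ball,
\[
D(z_j)\ge(1-C\ell^2)|\rho_j|\ge\tfrac12|\rho_j|,\qquad
D(p)\le\big(1-c\min(1,|p-x_j|^2)+\ell^2\big)|\rho_j| .
\]
For small $\ell$ it follows that $D(p)\ge D(z_j)$ forces $|p-x_j|\le C_1\ell\le1/2$, where $C_1$ does not depend on $\ell$.

Suppose that some pick lies within $3r$ of $z_j$. The first such pick $p$ was made while $z_j$ was available, so $|p-x_j|\le C_1\ell$. We then call $j$ \emph{detected} and $p$ \emph{good}. Otherwise we call $j$ \emph{missed}. In that case $z_j$ stays available, so there are $s$ picks, all with $D(p)\ge|\rho_j|/2$. Picks that are not good are \emph{bad}.

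\emph{Bad picks and missed targets.} A bad pick $p$ is farther than $r+1$ from every strong target. Otherwise that target would be detected by another pick within $r+2<3r$ of $p$. So on $B(p,1)$ we have $|K_a^0*\mu|\le b_p$, where $b_p=|\rho_j|$ if a weak target $j$ lies within $r+1$ of $p$, and $b_p=0$ if none does. No target serves two picks, since $2r+2<3r$.

Both $D(p)$ and the modulus of the output amplitude are at most $\sqrt2(b_p+\cE_p)$. Their squares, summed over the bad picks, are therefore at most $C\ell^{-4}\|\cE\|_{(s)}^2$. If a target is missed, there are at least as many bad picks as missed targets. Hence
\[
\sum_{j\ \text{missed}}|\rho_j|^2\le4\sum_{p\ \text{bad}}D(p)^2\le C\ell^{-4}\|\cE\|_{(s)}^2 .
\]

\emph{Good picks.} Let $p$ detect $j$, and let $|x-x_j|\le C_1\ell$. For a majority of the classes, $I_a^\sharp(x)/\rho_j$ is within $\cE_j/|\rho_j|<\ell^2$ of $K_a^\sharp(x-x_j)$. For these classes $|I_a(x)|\ge|\rho_j|/2$. By \eqref{K3}, the point $x^+$ displayed in step 3 satisfies
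\[
|x^+-x_j|\le C_2\big(|x-x_j|^2+\cE_j/|\rho_j|\big),
\]
with $C_2$ independent of $\ell$. Fix $\ell$ so that also $C_1C_2\ell\le1/4$ and $C_2\ell\le C_1/2$. The iterates then stay in $B(x_j,C_1\ell)\subset B(p,1)$, and after $T$ steps
\[
|x_p-x_j|\le4^{-T}+2C_2\cE_j/|\rho_j| .
\]
By \eqref{K1}, the amplitude error is at most $C(\cE_j+|\rho_j||x_p-x_j|)$. So $x_j$ and $x_p$ are paired, and they contribute at most $C(\cE_j^2+16^{-T}|\rho_j|^2)$ to \eqref{dist}.

All other terms of \eqref{dist} involve only weak targets, missed targets and bad picks. Whether paired or not, these contribute at most three times the sum of their squared amplitudes. With \eqref{sums}, the proposition follows.
\end{proof}

Now condition on the first $t-1$ batches. Put $h=\mu-\mu_{t-1}$ and $b=\dist(\mu,\mu_{t-1})$. Both measures are $r$-separated. Split $h=\sum_ih_i$ into pairs and unpaired atoms. Let $b_i^2$ be the corresponding term of \eqref{dist}, and let $u_i$ be one of the positions in $h_i$. Then $\sum_ib_i^2=b^2$, and for smooth $f$,
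\begin{equation}\label{atom}
\Big|\int f\,dh_i\Big|\le Cb_i\sup_{B(u_i,1)}|f^\sharp| .
\end{equation}

The $u_i$ lie in a union of two $\beta^{-1}$-separated sets. Between any two such unions, the matrix $(1+\beta|u-u'|)^{-d-1}$ has bounded row and column sums, hence bounded operator norm. By \eqref{K1} and \eqref{atom},
\begin{equation}\label{sieve}
\E\big[W_a|\hat h|^2\big]=\iint K_a(x'-x)\,dh(x)\,d\bar h(x')\le Cb^2 .
\end{equation}
The function $K_a-K_a^0$ vanishes on $B(0,r/2)$. Its derivatives of order at most two are therefore bounded by $C\Lambda^{-1}(1+\beta|x|)^{-d-1}$, and the same matrix bound gives
\begin{equation}\label{tail}
\big\|\big((K_a-K_a^0)*h\big)^\sharp\big\|_{(s)}\le C\Lambda^{-1}b .
\end{equation}
Likewise $\E[W_a|\sum_{y\in Y}c_ye(\xi\cdot y)|^2]\le C\sum_y|c_y|^2$ for every $\beta^{-1}$-separated $Y$. Apply the dual inequality to $w$ and to the components of $2\pi i\xi w$. The function $w_a(x)=\E[W_aw\,e(\xi\cdot x)]$ then satisfies
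\begin{equation}\label{clut}
\|w_a^\sharp\|_{(s)}^2\le C\,\E|w|^2 .
\end{equation}
Let $N_a=(m_1m_2)^{-1}\sum_{k,l}W_a(\xi_{kl})n_{kl}e(\xi_{kl}\cdot x)$. Gaussian moment bounds allow us to use \eqref{max} with $v=Cq\sigma^2/(m_1m_2)$, so
\begin{equation}\label{white}
\E\|N_a^\sharp\|_{(s)}^2\le C\,\frac{\sigma^2s\log R}{m_1m_2}.
\end{equation}

Take $F_a=W_a\,(\hat h+w)\,(1,2\pi i\xi)$ in Lemma \ref{lem2}. These functions are independent of the $t$-th batch, and $\E|F_a|^2\le C(b^2+\cN^2)$ by \eqref{sieve}. From \eqref{data} and step 1,
\[
E_a^\sharp=Z_a+\big((K_a-K_a^0)*h\big)^\sharp+w_a^\sharp+N_a^\sharp .
\]
Thus $\cE$ is at most $\med_a|Z_a|$ plus the sum over $a$ of the moduli of the last three terms. For $C_0\ge1$, Lemma \ref{lem2}, \eqref{count} and \eqref{tail}--\eqref{white} give
\[
\E\|\cE\|_{(s)}^2\le C\big(C_0^{-1}+\Lambda^{-2}\big)b^2+C\cN^2 .
\]
The constants here and in Proposition \ref{prop3} do not depend on $C_0$ or $\Lambda$. Choosing these two large and removing the conditioning, we obtain
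\[
\E\dist(\mu,\mu_t)^2\le\tfrac14\,\E\dist(\mu,\mu_{t-1})^2+C\cN^2+C\,16^{-T}\|\rho\|_2^2 .
\]
Since $\dist(\mu,\mu_0)=\|\rho\|_2$, iteration gives \eqref{err}. \qed

\section{Proof of Theorem \ref{thm2}}\label{appD}

Condition on the sample points $\xi_i$, and let $A$ be the $m\times s$ matrix with entries $e(-\xi_i\cdot x_j)$. Here $|x_j|\le\sqrt d\,\Delta n$. For real $z$ and an integer $p\ge6|z|$, the first $p$ Taylor terms approximate $\exp(iz)$ to within $|z|^p/p!\le2^{-p}$.

In case (i), write $e(-\nu\omega\cdot x)=e(-\omega\cdot x)\,e((1-\nu)\omega\cdot x)$ and expand the second factor with $p=\lceil12\pi\sqrt d\,\beta\Delta n\rceil$. The approximate rows on one ray have rank at most $p$.

In case (ii), expand $e(-\xi\cdot x)$ with $p=\lceil12\pi\sqrt d\,\Delta n\rceil$. On a sphere, the polynomials in $\xi$ of degree less than $p$ are spanned by monomials of degree at most one in the last coordinate. So the approximate rows on one sphere have rank at most $2p^{d-1}$.

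In both cases $p\ge n$. For small $c$, the matrix $A$ is thus within $\sqrt{ms}\,2^{-n}\le\sigma$, in operator norm, of a matrix of rank at most $s/2$. At least $s/2$ eigenvalues of $A^*A$ are therefore at most $\sigma^2$. The least mean square error in this Gaussian model is ${\rm tr}\,(I+\sigma^{-2}A^*A)^{-1}\ge s/4$, while $\E\|\rho\|_2^2=s$. \qed

\section{Proof of Theorem \ref{thm3}}\label{appE}

Constants may now depend on all the fixed parameters. We write $O(s^{-\infty})$ for a quantity that is $O(s^{-N})$ for every $N$. Set
\[
L_0=s^{2/3-\eta},\quad \alpha=L_0^{-1/2},\quad n=\tfrac12\Delta\sqrt s,\quad \gamma=\frac n{4\alpha},\quad H=\gamma\alpha^2\asymp s^{1/6+\eta/2}.
\]

\emph{The scene.} Fix a nonzero smooth $\phi$ supported in the unit disc, and define $f$ by $\hat f(\xi)=\phi(\xi/\alpha)e(\gamma|\xi|^2)$. With $\xi_*=(1/(2\Delta),0)$ let
\[
\mu=\Delta^2\sum_{x\in\Delta\Z^2,\ |x|\le n}f(x)\,e(\xi_*\cdot x)\,\delta_x .
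\]
For large $s$ there are at most $s$ terms. We have
\[
f(x)=\alpha^2\int\phi(z)\,e\big(H|z|^2+\alpha x\cdot z\big)\,dz .
\]
For $|x|\ge n$ we have $\alpha|x|\ge4H$, so the gradient of the phase is at least $\alpha|x|/2$. Integration by parts gives $|f(x)|\le C_N(\alpha|x|)^{-N}$. The lattice points with $|x|>n$ thus carry total mass $O(s^{-\infty})$.

The function $f$ is the convolution of a function of bounded $L^1$ norm with a Fresnel kernel of modulus $1/(2\gamma)$. Hence $\|f\|_\infty\le C/\gamma$. Parseval's identity gives $\sum_{\Delta\Z^2}|f|^2=\Delta^{-2}\alpha^2\|\phi\|_2^2$. It follows that
\begin{equation}\label{big}
\|\mu\|_{\rm TV}\ge c\gamma\alpha^2\ge c\,s^{1/6+\eta/2}.
\end{equation}

Let $\Xi$ be the finite set of $k\in\xi_*+\Delta^{-1}\Z^2$ with $|k|\le2$. All of them satisfy $|k|\ge1/(2\Delta)$. Poisson summation gives, for $|\xi|\le1$,
\begin{equation}\label{poi}
\hat\mu(\xi)=e(\gamma|\xi|^2)\sum_{k\in\Xi}e\big(\gamma|k|^2-2\gamma k\cdot\xi\big)\,\phi\Big(\frac{\xi-k}\alpha\Big)+O(s^{-\infty}).
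\end{equation}

\emph{The competitor.} We replace the radial factor $e(\gamma|\xi|^2)$ by one that agrees with it at the sampled tones. With probability $1-O(s^{-1/3})$, the tones are $s^{-3}$-separated and at least $1/s$, and the looks are $s^{-3}$-separated. Call this event $\mathcal G$.

Let $g_l$ be the distance from $\nu_l$ to the nearest other tone, with $g_l=\infty$ if there is none. Let $L_l$ be the least of the numbers $L_0,2L_0,4L_0,\dots$ with $L_lg_l\ge1$. Below, $L$ runs over those of these numbers that are at most $2s^3$. On $\mathcal G$ they include every $L_l$. Fix a smooth $\phi_1$ supported in $(-1/2,1/2)$ with $\phi_1(0)=1$, and define $u$ by
\begin{gather*}
F_{k,L}(\xi)=\phi\Big(\frac{\xi-k}\alpha\Big)\sum_{l:\,L_l=L}e(\gamma\nu_l^2)\,\phi_1\big(L(|\xi|-\nu_l)\big),\\
\hat u(\xi)=\sum_{k\in\Xi}\sum_L e\big(\gamma|k|^2-2\gamma k\cdot\xi\big)F_{k,L}(\xi).
\end{gather*}
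The radial bumps have disjoint supports. So on $\mathcal G$, \eqref{poi} shows that $\hat u=\hat\mu+O(s^{-\infty})$ on every sampled circle.

Let $N_{k,L}$ count the tones with $L_l=L$ and $|\nu_l-|k||\le2\alpha$. The support of $F_{k,L}$ has area at most $CN_{k,L}\alpha/L$. If $L_l=L>L_0$, then another tone lies within $2/L$ of $\nu_l$. Since $m_2\le L_0$, for every $L$ we get
\begin{equation}\label{num}
\E N_{k,L}\le C\alpha L_0^2/L .
\end{equation}

Rotate so that $k$ lies on the first axis. On the support of $F_{k,L}$ we have $|\xi_2|\le\alpha$ and $|\xi|\ge c$. Since $L\ge\alpha^{-2}$,
\[
|\partial_1^jF_{k,L}|\le CL^j,\qquad |\partial_2^jF_{k,L}|\le C(\alpha L)^j,\qquad j=0,1,2 .
\]
Let $v(x)=1+x_1^2/L^2+x_2^2/(\alpha L)^2$. By the Cauchy--Schwarz inequality and Plancherel's theorem, the inverse transform satisfies
\[
\|\check F_{k,L}\|_1\le\|1/v\|_2\,\|v\check F_{k,L}\|_2\le C(\alpha L^2)^{1/2}\big(N_{k,L}\alpha/L\big)^{1/2}.
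\]
By \eqref{num}, the mean of the right side is at most $C\alpha^{3/2}L_0=CL_0^{1/4}$. There are $O(\log s)$ pairs $(k,L)$, so $\E\|u\|_1\le Cs^{1/6-\eta/4}\log s$. By \eqref{big} and Markov's inequality,
\begin{equation}\label{small}
\|u\|_1\le\tfrac12s^{-\eta/2}\|\mu\|_{\rm TV}
\end{equation}
with probability $1-O(s^{-\eta/4}\log s)$.

\emph{Exact fit.} We have $|\check F_{k,L}(x)|\le C_N(|x|/L)^{-N}$, $L\le2s^3$ and $|2\gamma k|\le Cs$. So $u$ has mass $O(s^{-\infty})$ outside $B(0,R)$. On $\mathcal G$, the data of $u1_{B(0,R)}$ therefore differ from those of $\mu$ by $O(s^{-\infty})$.

Enumerate the sample points as $\xi_i$. There are at most $s^2$ of them, and on $\mathcal G$ they are $cs^{-4}$-separated. Let $\varphi$ be a smooth probability density supported in the unit disc. The matrix $\hat\varphi(R(\xi_{i'}-\xi_i))$ has unit diagonal and off-diagonal entries $O(s^{-6})$, so its inverse has norm at most $2$ on $\ell^1$. We can thus remove the discrepancy exactly by adding
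\[
R^{-2}\varphi(x/R)\sum_ic_i\,e(\xi_i\cdot x),\qquad \sum_i|c_i|=O(s^{-\infty}),
\]
to $u1_{B(0,R)}$. By \eqref{big} and \eqref{small}, the resulting measure $\mu'$ has the stated properties. \qed

\end{document}
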